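# A Short Proof of the Volterra Dynamics of Mini-Batch Algorithms on Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng, Lee and Paquette showed that, over a fixed number of steps, the loss and the quadratic statistics of a mini-batch first order method for $\ell^2$-regularized least squares concentrate around the solution of a discrete Volterra equation. Their theorem concerns bounded data, initializations and statistics that satisfy resolvent conditions with accuracy $n^{\alpha_0-1/2}$, where $n$ is the number of samples. We give a short, self-contained proof. We replace the batches by independent coin flips and reveal the flips one at a time. The random error is then a single martingale, and the Azuma–Hoeffding bound controls it. The proof needs no condition on off-diagonal resolvent entries and allows $\alpha_0<1/2$ instead of $\alpha_0<1/4$. It gives an error $O(n^{-\tilde C})$ for every $\tilde C<1/2-\alpha_0$, and this threshold cannot be raised.

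## 1. Main

Mini-batch methods minimize a finite sum $f=\sum_{i=1}^n f_i$ by looking at a random subset of the summands at each step. On large least squares problems, the resulting loss curve is often nearly deterministic. Volterra equations for this curve were obtained for small-batch stochastic gradient descent (SGD) on random data in [11], and for single-sample SGD on deterministic data under resolvent conditions in [12]. Batches of size proportional to $n$ were treated in [9], for SGD with momentum on orthogonally invariant data. Dynamical mean-field theory reaches nonlinear models, but requires a random design [5, 6, 10].

Cheng, Lee and Paquette [4, Theorem 7] extended the result of [9] to all gradient-based methods and to general quadratic statistics. Theirs is the only earlier proof of this theorem that we know. It divides the error into three terms, and divides one of these into six more. It bounds them using a stopping time, an induction on resolvent entries, and versions of the Bernstein [3] and Hanson–Wright [1] inequalities for sampling without replacement.

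In this note we prove the same theorem from one exact identity, equation (9), and one elementary tail bound, Lemma 9. Apart from Cauchy's integral formula and Markov's inequality, everything used is proved here.

**Notation.** Vectors and matrices are in boldface. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\infty$ for the largest absolute entry, and $R(z;\boldsymbol M)=(\boldsymbol M-z\boldsymbol I)^{-1}$ for the resolvent. The integer $T\ge1$ is a fixed time horizon, and

$$\varepsilon\stackrel{\text{def}}{=}n^{\alpha_0-1/2},\qquad \alpha_0\in(0,1/2).$$

The letter $C$ denotes a constant that depends only on $T$ and on the bound $C_0$ below. It may change from line to line. Numbered items of [4] refer to its review version.

### 1.1. Formal Setup and Assumptions

Let $\boldsymbol A\in\mathbb R^{n\times d}$ have rows $\boldsymbol a_i^T$, and let $\boldsymbol b\in\mathbb R^n$, $\boldsymbol x_0\in\mathbb R^d$ and $\delta>0$. All of these are deterministic. Put

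$$f_i(\boldsymbol x)=\tfrac12(\boldsymbol a_i^T\boldsymbol x-b_i)^2+\tfrac{\delta}{2n}\|\boldsymbol x\|^2,\qquad f=\sum_{i=1}^nf_i,\qquad \mathcal L(\boldsymbol x)=\tfrac12\|\boldsymbol A\boldsymbol x-\boldsymbol b\|^2 .$$

The Hessian of $f$ is $\boldsymbol H=\boldsymbol A^T\boldsymbol A+\delta\boldsymbol I$.

**Definition 1 (Mini-batch, gradient-based method).** Fix scalars $c_{k,j}$ and a batch size $1\le\beta\le n$, and set $\zeta=\beta/n$. Let $B_0,B_1,\dots$ be independent, uniformly random subsets of $\{1,\dots,n\}$ of size $\beta$. The method and its full-batch counterpart are

$$\boldsymbol x_{k+1}=\boldsymbol x_0+\sum_{j=0}^kc_{k,j}\sum_{i\in B_j}\nabla f_i(\boldsymbol x_j),\qquad \boldsymbol y_{k+1}=\boldsymbol x_0+\zeta\sum_{j=0}^kc_{k,j}\nabla f(\boldsymbol y_j),\qquad \boldsymbol y_0=\boldsymbol x_0. \tag{1}$$

**Assumption 1 (Normalization).** *The quantities $\|\boldsymbol A\|$, $\|\boldsymbol b\|$, $\|\boldsymbol x_0\|$, $\delta$ and $|c_{k,j}|$ for $j\le k<T$ are at most a constant $C_0$.*

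Assumption 1 of [4] lists only $\boldsymbol A$ and $\boldsymbol b$. However, $\delta$ and the method are fixed there, and the constants are allowed to depend on $\|\boldsymbol x_0\|$ (see the text after [4, (40)]). Section 1.2.2 shows that this dependence is unavoidable.

**Assumptions on the data, initialization and statistic.** The other hypotheses are the resolvent conditions stated in Section 2.2. They say that $R(z;\boldsymbol A\boldsymbol A^T)$ maps $\boldsymbol b$ and $\boldsymbol A\boldsymbol x_0$ to vectors with entries at most $\varepsilon$. They also say that the diagonals of this resolvent, and of a related matrix built from the statistic, are constant up to $O(\varepsilon)$.

### 1.2. Main Theorem and Applications

The formal version of the following result is Theorem 5.

**Theorem 2 ((Informal) Volterra dynamics).** *Fix $T$ and $\alpha_0\in(0,1/2)$. Suppose that the problem and the quadratic statistic $\mathcal R$ satisfy the boundedness and resolvent conditions of Assumptions 1–4. Let $\Psi,\Omega$ solve the Volterra system (3). Then for every $\tilde C<1/2-\alpha_0$,*

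$$\max_{0\le t\le T}\left\|\begin{pmatrix}\mathcal L(\boldsymbol x_t)\\ \mathcal R(\boldsymbol x_t)\end{pmatrix}-\begin{pmatrix}\Psi(t)\\ \Omega(t)\end{pmatrix}\right\|\le Cn^{-\tilde C},$$

*except on an event whose probability decays faster than every power of $n$.*

**Interpretation of the Proof.** Three observations shorten the argument.

1. Independent coin flips produce batches of exactly the right size with probability at least $(n+1)^{-T}$. We can afford to lose this factor, so sampling without replacement plays no further role.
2. Once the flips are ordered, $\boldsymbol x_t-\boldsymbol y_t$ is a martingale with $nt$ steps. Expanding a quadratic along it produces the Volterra term as a drift, plus one scalar martingale.
3. The increments of both martingales are proportional to individual residuals. So small residuals make every fixed linear functional of $\boldsymbol x_t-\boldsymbol y_t$ small, and this in turn makes the next residuals small.

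The individual tools are known. The conditioning in the first observation is the device behind Pittel's inequality for random graphs [8, Section 1.4], and independently sampled batches appear in [10]. Writing a quadratic form as a martingale is classical; see for instance [13, Appendix B]. Lemma 9 is the argument of Hoeffding [7] and Azuma [2]. The polynomials $\boldsymbol N_{t,k}$, the representation (7), and the use of Cauchy's formula in Lemma 8 come from [4], which builds on [9, 12]. What we add is the combination of these tools, which makes the other estimates of [4] unnecessary.

#### 1.2.1. TRAINING LOSS

Taking $\mathcal R=0$ shows that Assumptions 1–3 suffice for the training loss. Already in this case, the threshold $1/2-\alpha_0$ is sharp.

To see this, fix $\zeta\in(0,1)$ and take $\boldsymbol A=\boldsymbol I_n$, $\boldsymbol x_0=\boldsymbol 0$, $\delta=1$ and $c_{0,0}=-1$. Let the first $\ell=\lfloor\varepsilon^{-2}\rfloor$ entries of $\boldsymbol b$ equal $\varepsilon/2$, and let the others vanish. The assumptions hold, because the resolvent is $(1-z)^{-1}\boldsymbol I$ and $|1-z|\ge1/2$ on the contour. We have

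$$\mathcal L(\boldsymbol x_1)=\tfrac{\varepsilon^2}{8}(\ell-X),\qquad X=|B_0\cap\{1,\dots,\ell\}|,\qquad \operatorname{Var}X=\ell\,\zeta(1-\zeta)\tfrac{n-\ell}{n-1}.$$

Thus the bounded variable $\mathcal L(\boldsymbol x_1)$ has variance of order $\varepsilon^2$. The conclusion of Theorem 2 with any $\tilde C>1/2-\alpha_0$ would make this variance $o(\varepsilon^2)$.

#### 1.2.2. OTHER QUADRATIC STATISTICS

For a general statistic, the bound on $\|\boldsymbol x_0\|$ cannot be dropped. In the preceding example, append a zero column to $\boldsymbol A$, start at $\boldsymbol x_0=n\boldsymbol e_{n+1}$, and take $\mathcal R(\boldsymbol x)=x_{n+1}\sum_{i\le n}b_ix_i$. All the other hypotheses still hold, and

$$\mathcal R(\boldsymbol x_1)=\tfrac14(1-\zeta)n^{2\alpha_0}X .$$

The conclusion of Theorem 2 would confine $X\le n$ to a single value outside an event of probability $O(n^{-3})$. This is impossible, since $\operatorname{Var}X\to\infty$.

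## 2. Appendix

### 2.1. Deferred Definitions

**Definition 3 (Quadratic statistic).** A quadratic statistic is a polynomial $\mathcal R:\mathbb R^d\to\mathbb R$ of degree at most two. Its norm is $\|\mathcal R\|_{H^2}=|\mathcal R(\boldsymbol 0)|+\|\nabla\mathcal R(\boldsymbol 0)\|+\|\nabla^2\mathcal R\|$.

**Definition 4 (Noise polynomials and Volterra system).** With empty sums equal to zero, define the symmetric matrices

$$\boldsymbol N_{t+1,k}=\zeta\sum_{j=k}^{t}c_{t,j}\boldsymbol H\boldsymbol N_{j,k}-c_{t,k-1}\boldsymbol I,\qquad 1\le k\le t+1. \tag{2}$$

Put $\mathcal K(t,k;\boldsymbol S)=\frac1n\operatorname{tr}(\boldsymbol N_{t,k}\boldsymbol S\boldsymbol N_{t,k}\boldsymbol A^T\boldsymbol A)$, and define recursively

$$\begin{aligned}\Psi(t)&=\mathcal L(\boldsymbol y_t)+\zeta(1-\zeta)\sum_{k=1}^t\mathcal K(t,k;\nabla^2\mathcal L)\,\Psi(k-1),\\ \Omega(t)&=\mathcal R(\boldsymbol y_t)+\zeta(1-\zeta)\sum_{k=1}^t\mathcal K(t,k;\nabla^2\mathcal R)\,\Psi(k-1).\end{aligned}\tag{3}$$

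These are the functions of [4, (16)–(17)].

### 2.2. Deferred Assumptions

Let $\Gamma$ be the positively oriented contour at distance $1/2$ from the interval $[0,1+\|\boldsymbol A\|^2]$. The following bounds are required for all $z,z'\in\Gamma$.

**Assumption 2 (Data).**

$$\|R(z;\boldsymbol A\boldsymbol A^T)\boldsymbol b\|_\infty\le\varepsilon\qquad\text{and}\qquad\max_{1\le i\le n}\big|R(z;\boldsymbol A\boldsymbol A^T)_{ii}-\tfrac1n\operatorname{tr}R(z;\boldsymbol A\boldsymbol A^T)\big|\le\varepsilon .$$

**Assumption 3 (Initialization).** $\|R(z;\boldsymbol A\boldsymbol A^T)\boldsymbol A\boldsymbol x_0\|_\infty\le\varepsilon$.

**Assumption 4 (Statistic).** *We have $\|\mathcal R\|_{H^2}\le C_0$, and the matrix $\boldsymbol U=\boldsymbol AR(z;\boldsymbol A^T\boldsymbol A)(\nabla^2\mathcal R)R(z';\boldsymbol A^T\boldsymbol A)\boldsymbol A^T$ satisfies*

$$\max_{1\le i\le n}\big|U_{ii}-\tfrac1n\operatorname{tr}\boldsymbol U\big|\le\|\nabla^2\mathcal R\|\,\varepsilon .$$

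In the numbering of [4], these are parts 1 and 3 of Assumption 3, Assumption 4, and Assumption 5. We do not use its Assumption 2, which relates $n$ and $d$, or part 2 of its Assumption 3, which bounds off-diagonal entries.

We have corrected two misprints in [4], in agreement with the proofs there. The gradient in its equation (6) is evaluated at $\boldsymbol y_j$, and the index in its Assumption 4 runs up to $n$.

### 2.3. Main Theorem and Proof

**Theorem 5 ((Formal) Volterra dynamics).** *Let $T\ge1$, $1\le\beta\le n$ and $\alpha_0\in(0,1/2)$, and suppose that Assumptions 1–4 hold. There is a constant $C=C(T,C_0)$ such that, for every $\lambda\ge1$,*

$$\Pr\left[\max_{0\le t\le T}\left\|\begin{pmatrix}\mathcal L(\boldsymbol x_t)\\ \mathcal R(\boldsymbol x_t)\end{pmatrix}-\begin{pmatrix}\Psi(t)\\ \Omega(t)\end{pmatrix}\right\|>C\lambda^{T+1}n^{\alpha_0-1/2}\right]\le Cn^{T+1}e^{-\lambda^2/2}. \tag{4}$$

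*In particular, for every $\tilde C\in(0,1/2-\alpha_0)$ and $c>0$, there is a $D$ independent of $n$ and $d$ such that the maximum exceeds $Cn^{-\tilde C}$ with probability at most $Dn^{-c}$.*

The last sentence contains [4, Theorem 7]. It follows from (4) on choosing $\lambda^{T+1}=n^{1/2-\alpha_0-\tilde C}$.

**Independent sampling.** Put $\boldsymbol w_j=\boldsymbol A\boldsymbol x_j-\boldsymbol b$ and $\xi_{j,i}=\zeta-\mathbf 1\{i\in B_j\}$. Since $|B_j|=\zeta n$, the update (1) can be written as

$$\boldsymbol x_{k+1}=\boldsymbol x_0+\sum_{j=0}^kc_{k,j}\Big(\zeta\nabla f(\boldsymbol x_j)-\sum_{i=1}^n\xi_{j,i}w_{j,i}\boldsymbol a_i\Big). \tag{5}$$

We take (5) as the definition of the iterates for sets $B_0,\dots,B_{T-1}$ of arbitrary sizes. Let $\mathbb Q$ be the law under which each index joins each set independently with probability $\zeta$. Under $\mathbb Q$, the $\xi_{j,i}$ are independent, centered, and bounded by $1$ in absolute value.

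**Lemma 6.** *Every event $E$ determined by $B_0,\dots,B_{T-1}$ satisfies*

$$\Pr[E]\le(n+1)^T\,\mathbb Q[E]. \tag{6}$$

**Proof.** The law $\Pr$ is $\mathbb Q$ conditioned on all $T$ sets having size $\beta$. Under $\mathbb Q$, each size is $\operatorname{Binomial}(n,\beta/n)$. This distribution has mode $\beta$ and at most $n+1$ possible values, so it gives $\beta$ probability at least $1/(n+1)$. ∎

**One sample at a time.** Subtract the recursion for $\boldsymbol y_{k+1}$ from (5), and use $\nabla f(\boldsymbol x)-\nabla f(\boldsymbol y)=\boldsymbol H(\boldsymbol x-\boldsymbol y)$. Induction on $t$ and the definition (2) give

$$\boldsymbol x_t-\boldsymbol y_t=\sum_{k=1}^t\sum_{i=1}^n\xi_{k-1,i}\,w_{k-1,i}\,\boldsymbol N_{t,k}\boldsymbol a_i. \tag{7}$$

Fix $t\le T$. Number the terms of (7) by $m=(k-1)n+i\in\{1,\dots,nt\}$, and write

$$\xi_m=\xi_{k-1,i},\qquad r_m=w_{k-1,i},\qquad \boldsymbol v_m=\boldsymbol N_{t,k}\boldsymbol a_i,\qquad \boldsymbol\sigma_m=\sum_{l\le m}\xi_lr_l\boldsymbol v_l .$$

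Then $\boldsymbol\sigma_0=\boldsymbol 0$ and $\boldsymbol x_t=\boldsymbol y_t+\boldsymbol\sigma_{nt}$. The vectors $\boldsymbol v_m$ are deterministic. The residual $r_m$ depends only on earlier batches, so it is *predictable*: it is a function of $\xi_1,\dots,\xi_{m-1}$.

Let $q\in\{\mathcal L,\mathcal R\}$ and $\boldsymbol S=\nabla^2q$. Because $q$ is quadratic,

$$q(\boldsymbol y_t+\boldsymbol\sigma_m)-q(\boldsymbol y_t+\boldsymbol\sigma_{m-1})=\xi_mr_m\langle\boldsymbol v_m,\nabla q(\boldsymbol y_t)+\boldsymbol S\boldsymbol\sigma_{m-1}\rangle+\tfrac12\xi_m^2r_m^2\langle\boldsymbol v_m,\boldsymbol S\boldsymbol v_m\rangle. \tag{8}$$

Both possible values of $\xi_m$ satisfy $\xi_m^2=\zeta(1-\zeta)+(2\zeta-1)\xi_m$. Summing (8) over $m$ therefore gives the exact identity

$$q(\boldsymbol x_t)=q(\boldsymbol y_t)+\frac{\zeta(1-\zeta)}2\sum_{m=1}^{nt}r_m^2\langle\boldsymbol v_m,\boldsymbol S\boldsymbol v_m\rangle+\mathcal E_t(q), \tag{9}$$

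where

$$\mathcal E_t(q)=\sum_{m=1}^{nt}\xi_m\,r_m\big(\langle\boldsymbol v_m,\nabla q(\boldsymbol y_t)\rangle+\rho_m\big),\qquad \rho_m=\langle\boldsymbol S\boldsymbol v_m,\boldsymbol\sigma_{m-1}\rangle+(\zeta-\tfrac12)r_m\langle\boldsymbol v_m,\boldsymbol S\boldsymbol v_m\rangle. \tag{10}$$

Note that $\rho_m$ is also predictable. We need the following two statements, both under the hypotheses of Theorem 5. They are proved in Sections 2.3.3 and 2.3.1, respectively.

**Proposition 7 (The martingale error is small).** *Outside an event of $\mathbb Q$-probability at most $Cne^{-\lambda^2/2}$, we have $|\mathcal E_t(q)|\le C\lambda^{T+1}\varepsilon$ for all $t\le T$ and $q\in\{\mathcal L,\mathcal R\}$.*

**Lemma 8 (Deterministic estimates).** *For every choice of the sets $B_j$, every $t\le T$ and $q\in\{\mathcal L,\mathcal R\}$:*

- *(a) The quantities $\sum_mr_m^2$, $\|\nabla q(\boldsymbol y_t)\|$, $\|\boldsymbol v_m\|$ and $|\mathcal K(t,k;\boldsymbol S)|$ are at most $C$. Moreover, $\sum_m\langle\boldsymbol u,\boldsymbol v_m\rangle^2\le C\|\boldsymbol u\|^2$ for all $\boldsymbol u\in\mathbb R^d$.*
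- *(b) $\|\boldsymbol A\boldsymbol y_t-\boldsymbol b\|_\infty\le C\varepsilon$.*
- *(c) $|\langle\boldsymbol v_m,\boldsymbol S\boldsymbol v_m\rangle-\mathcal K(t,k;\boldsymbol S)|\le C\varepsilon$ whenever $m=(k-1)n+i$ with $1\le i\le n$.*

**Proof of Theorem 5.** Work outside the exceptional event of Proposition 7. By Lemma 8(a) and (c), replacing $\langle\boldsymbol v_m,\boldsymbol S\boldsymbol v_m\rangle$ by $\mathcal K(t,k;\boldsymbol S)$ in (9) changes the right side by at most $C\varepsilon$. Since $\frac12\sum_iw_{k-1,i}^2=\mathcal L(\boldsymbol x_{k-1})$, we obtain

$$\Big|q(\boldsymbol x_t)-q(\boldsymbol y_t)-\zeta(1-\zeta)\sum_{k=1}^t\mathcal K(t,k;\boldsymbol S)\,\mathcal L(\boldsymbol x_{k-1})\Big|\le C\lambda^{T+1}\varepsilon .$$

Compare this with (3). The error $\Delta_t=|\mathcal L(\boldsymbol x_t)-\Psi(t)|+|\mathcal R(\boldsymbol x_t)-\Omega(t)|$ satisfies

$$\Delta_t\le C\lambda^{T+1}\varepsilon+C\sum_{k<t}\Delta_k .$$

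By induction, $\Delta_t\le C(1+C)^t\lambda^{T+1}\varepsilon$ for $t\le T$. By (6), the exceptional event has probability at most $(n+1)^T\,Cne^{-\lambda^2/2}$ under $\Pr$. This proves (4). ∎

#### 2.3.1. CONTROLLING THE DETERMINISTIC TERMS

**Proof of Lemma 8.** (a) Since $|\xi_{j,i}|\le1$, the sum over $i$ in (5) has norm at most $\|\boldsymbol A\|\|\boldsymbol w_j\|$. Induction in (5), (1) and (2) now bounds $\|\boldsymbol x_t\|$, $\|\boldsymbol w_t\|$, $\|\boldsymbol y_t\|$ and $\|\boldsymbol N_{t,k}\|$ by $C$. All the claims follow, using

$$\sum_mr_m^2=\sum_{k<t}\|\boldsymbol w_k\|^2\qquad\text{and}\qquad\sum_m\langle\boldsymbol u,\boldsymbol v_m\rangle^2=\sum_{k=1}^t\|\boldsymbol A\boldsymbol N_{t,k}\boldsymbol u\|^2 .$$

For (b) and (c), put $\boldsymbol G=\boldsymbol A\boldsymbol A^T$. Every polynomial $p$ below has degree and coefficients bounded by $C$, so $\oint_\Gamma|p(z)|\,|dz|\le C$. We use the identity $\boldsymbol Ap(\boldsymbol A^T\boldsymbol A)=p(\boldsymbol G)\boldsymbol A$ and Cauchy's formula

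$$p(\boldsymbol M)=-\frac1{2\pi\mathrm i}\oint_\Gamma p(z)R(z;\boldsymbol M)\,dz,\qquad \boldsymbol M\in\{\boldsymbol G,\boldsymbol A^T\boldsymbol A\}. \tag{11}$$

(b) By induction in (1), $\boldsymbol y_t=p_1(\boldsymbol A^T\boldsymbol A)\boldsymbol x_0+p_2(\boldsymbol A^T\boldsymbol A)\boldsymbol A^T\boldsymbol b$ for some polynomials $p_1,p_2$. Hence

$$\boldsymbol A\boldsymbol y_t-\boldsymbol b=p_1(\boldsymbol G)\boldsymbol A\boldsymbol x_0+(\boldsymbol Gp_2(\boldsymbol G)-\boldsymbol I)\boldsymbol b .$$

Apply (11) to both terms, and use Assumption 3 and the first bound of Assumption 2.

(c) By (2), $\boldsymbol N_{t,k}=p(\boldsymbol A^T\boldsymbol A)$ for some polynomial $p$. The quantity to be bounded is $W_{ii}-\frac1n\operatorname{tr}\boldsymbol W$, where

$$\boldsymbol W=\boldsymbol Ap(\boldsymbol A^T\boldsymbol A)\,\boldsymbol S\,p(\boldsymbol A^T\boldsymbol A)\boldsymbol A^T .$$

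If $q=\mathcal L$, then $\boldsymbol W=\boldsymbol G^2p(\boldsymbol G)^2$, and we apply (11) and the second bound of Assumption 2. If $q=\mathcal R$, we apply (11) to both factors $p(\boldsymbol A^T\boldsymbol A)$ and use Assumption 4. ∎

#### 2.3.2. A GENERAL MARTINGALE RESULT

**Lemma 9 (Azuma–Hoeffding).** *Let $\boldsymbol h=(h_1,\dots,h_{nt})$ be predictable, and let $a,\lambda>0$ be deterministic. Outside an event of $\mathbb Q$-probability at most $2e^{-\lambda^2/2}$,*

$$\|\boldsymbol h\|\le a\quad\Longrightarrow\quad\Big|\sum_m\xi_mh_m\Big|\le\lambda a .$$

**Proof.** Each $\xi_m$ is centered and lies in $[-1,1]$, so convexity gives $\mathbb E_{\mathbb Q}\,e^{s\xi_m}\le\cosh s\le e^{s^2/2}$ for all real $s$. Integrating out $\xi_{nt},\dots,\xi_1$ in that order, we get

$$\mathbb E_{\mathbb Q}\exp\Big(\theta\sum_m\xi_mh_m-\tfrac12\theta^2\|\boldsymbol h\|^2\Big)\le1\qquad\text{for all }\theta\in\mathbb R.$$

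If the implication fails, the exponent exceeds $\lambda^2/2$ for one of the two values $\theta=\pm\lambda/a$. Markov's inequality finishes the proof. ∎

#### 2.3.3. PROOF OF PROPOSITION 7

We apply Lemma 9 at most $n+2(nt+1)$ times for each $t\le T$, always with a deterministic threshold $a$. We discard the union of the exceptional events, which has $\mathbb Q$-probability at most $Cne^{-\lambda^2/2}$.

*The residuals.* We show by induction on $t\le T$ that $\|\boldsymbol w_t\|_\infty\le C\lambda^t\varepsilon$. The case $t=0$ is Lemma 8(b). Let $t\ge1$ and assume the bound at earlier times, so that $\max_m|r_m|\le C\lambda^{t-1}\varepsilon$.

Consider a deterministic vector $\boldsymbol u$ with $\|\boldsymbol u\|\le C$, and an index $m\le nt$. We have $\langle\boldsymbol u,\boldsymbol\sigma_m\rangle=\sum_l\xi_lh_l$, with predictable coefficients $h_l=r_l\langle\boldsymbol u,\boldsymbol v_l\rangle\mathbf 1\{l\le m\}$. Lemma 8(a) gives $\|\boldsymbol h\|\le C\lambda^{t-1}\varepsilon$. So one application of Lemma 9 for the pair $(\boldsymbol u,m)$ yields

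$$|\langle\boldsymbol u,\boldsymbol\sigma_m\rangle|\le C\lambda^t\varepsilon. \tag{12}$$

Use (12) for the $n$ pairs $(\boldsymbol a_i,nt)$. Since $w_{t,i}=(\boldsymbol A\boldsymbol y_t-\boldsymbol b)_i+\langle\boldsymbol a_i,\boldsymbol\sigma_{nt}\rangle$, Lemma 8(b) completes the induction.

*The error term.* Fix $q$ and $t\ge1$, noting that $\mathcal E_0(q)=0$. Use (12) for the $nt$ pairs $(\boldsymbol S\boldsymbol v_m,m-1)$. Together with the bound on $r_m$, this gives $\max_m|\rho_m|\le C\lambda^t\varepsilon$. By Lemma 8(a), the vector of predictable coefficients of the $\xi_m$ in (10) has norm at most

$$\max_m|r_m|\Big(\sum_m\langle\boldsymbol v_m,\nabla q(\boldsymbol y_t)\rangle^2\Big)^{1/2}+\max_m|\rho_m|\Big(\sum_mr_m^2\Big)^{1/2}\le C\lambda^t\varepsilon .$$

A final application of Lemma 9 gives $|\mathcal E_t(q)|\le C\lambda^{t+1}\varepsilon$. ∎
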